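# Minimax Rates for Stage Waiting Times from Multi-Stage Models under Stage-Specific Additive Censoring Hazards

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Qiu and Datta (2025) estimate conditional stage waiting time distributions and cumulative incidence functions in progressive multi-stage models by inverse probability of censoring weighting (IPCW), with weights fitted by Aalen's additive model. We determine how much any other method can gain in the worst case. Suppose that in each stage the censoring hazard is additive in $M$ covariates, with arbitrary time-varying coefficients and an arbitrary covariate distribution. Suppose that this hazard has an envelope whose integral is bounded along each individual's path and is at most $D$ when summed over stages. If the probability of the conditioning stage is bounded away from zero, the minimax mean absolute error from $n$ individuals is of order
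$$\min\Big\{1,\ \frac1{\sqrt n}+\frac{DM^2}{n(M+\log n)}\Big\}.$$
A ratio of the IPCW processes has worst-case error of order $\min\{1,n^{-1/2}+DM/n\}$, and the original product-limit estimator does no better. The Aalen weights are therefore rate optimal when $M\ge\log n$. For smaller $M$ they can be improved by a factor of order up to $(\log n)/M$, and by no more. The optimal estimator averages Gaussian eliminations with signed weights. No Markov, smoothness or eigenvalue condition is assumed.

## 1 Introduction

In a progressive multi-stage model, each individual moves from the root of a tree of stages to one of its leaves. A patient may, for instance, pass from surgery to local recurrence, then to metastasis, and then to death. Zhang, Qiu and Datta (2025), hereafter ZQD, study how long individuals wait in a stage $j$ and where they go next, among those who visit an earlier stage $k$. They make no Markov or semi-Markov assumption, and they let censoring depend on the current stage and on other covariates.

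Their recommended estimator applies the weighting of Robins and Rotnitzky (1992). As in Satten et al. (2001) and Datta and Satten (2002), the weights come from Aalen's additive hazard model, fitted by least squares with a generalized inverse. ZQD give a consistency theorem and observe errors that decay like a power of $n$ in simulations. Related theory includes the consistency of additive hazard weights in marginal structural models (Ryalen et al., 2019). It also includes asymptotically linear estimation of occupation probabilities under rate conditions on the nuisance estimators (Maltzahn et al., 2026). None of these results says what it costs to estimate the censoring mechanism, or whether least squares pays more than necessary.

Two quantities determine that cost. The first is the number $M$ of covariates per stage. The second is the total censoring hazard $D$, added over all stages and calendar times. It can be large even when every individual is likely to be fully observed, because different individuals face censoring in different stages or at different times. This happens when stays are short relative to the study. It also happens when a recurrent disease is unfolded into a long progressive tree, as ZQD propose.

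The closest minimax results concern a single occasion of missingness. Robins and Ritov (1997) showed that an unknown and unrestricted propensity score precludes uniformly consistent estimation. For one discrete covariate with $d$ levels, Zeng et al. (2024) showed that plug-in estimators have error of order $n^{-1/2}+d/n$, and proved the lower bound $n^{-1/2}+d/(n\log n)$. Tan and Syrgkanis (2026, Section 6.2) report a matching estimator. Both use the polynomial method of Jiao et al. (2015) and Wu and Yang (2016), applied to cell counts. In linear regression with no condition on the covariance, by contrast, Kong and Valiant (2018) showed that even detecting a signal needs a sample size proportional to the dimension. These results leave open whether a logarithmic gain survives when each cell contains a regression on continuous covariates.

We answer this question for non-Markov processes censored in continuous time. Under conditions (C1)–(C3) below, we show that:

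1. The Aalen weights cost $DM/n$ in the worst case.
2. A logarithmic gain is available for every covariate distribution, however ill-conditioned.
3. The best possible gain is $1+(\log n)/M$. The unavoidable cost is thus quadratic in $M$ up to $M\approx\log n$, and linear afterwards.

Section 2 describes the model and the estimators and states the theorems. Section 3 gives two examples, and Section 4 discusses limitations. The proofs are in the Supplementary Material at the end of the paper.

## 2 Methods

### 2.1 Notation and definition

Fix a finite rooted tree, a non-terminal stage $j$, a child $j'$ of $j$, and a stage $k$ strictly preceding $j$. As in ZQD, $T^*_{ij}$ and $U^*_{ij}$ are the times at which individual $i$ enters and leaves stage $j$, and $X^*_{ij}$ indicates that the stage is visited. The targets are
$$F_{j|k}(t)=\Pr[U^*_{ij}-T^*_{ij}\le t,\ X^*_{ij}=1\mid X^*_{ik}=1],$$
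$$P_{jj'|k}(t)=\Pr[U^*_{ij}-T^*_{ij}\le t,\ X^*_{ij'}=1\mid X^*_{ik}=1].$$

Let $T_i^*$ be the time at which a terminal stage is reached, and let $s_i(u)$ be the stage occupied just before calendar time $u$. Let $Z_i(u)\in\mathbb R^M$ be a predictable covariate process whose first coordinate is 1. The path and the covariates form the full data. Both are observed up to $T_i=\min(T_i^*,C_i)$, together with $\delta_i=I[T_i^*\le C_i]$. The $n$ individuals are independent and identically distributed.

Fix $L>0$ and $\pi\in(0,1]$. The class $\mathcal P(D,M)$ consists of all laws satisfying the following conditions.

**(C1)** $T_i^*<\infty$ almost surely, and $\Pr[X^*_{ik}=1]\ge\pi$.

**(C2)** Given the full data, $C_i$ has hazard $\lambda_i(u)=\beta_{s_i(u)}(u)^{\mathrm T}Z_i(u)$ for $u\le T_i^*$, where the $\beta_s$ are unknown measurable functions.

**(C3)** There are nonrandom functions $h_s\ge0$, which may depend on the law, such that almost surely
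$$0\le\lambda_i(u)\le h_{s_i(u)}(u),\qquad \int_0^{T_i^*}h_{s_i(u)}(u)\,du\le L,\qquad \sum_s\int_0^\infty h_s(u)\,du\le D .$$

Condition (C2) is Aalen's model with the covariates $I[s_i(u)=s]Z_i(u)$. For $M=1$ it is the stage-dependent censoring of ZQD. Condition (C3) gives every individual a probability of at least $e^{-L}$ of being fully observed.

We measure an estimator by
$$\Delta(\hat P)=\sup_{\mathcal P(D,M)}\ \sup_{t\ge0}\ \mathbb E\,|\hat P(t)-P_{jj'|k}(t)| .$$
Throughout, $n\ge2$, $M\ge1$ and $D\ge\max(1,L)$. The positive constants $c$ and $C$ depend only on $L$ and $\pi$, and may change from line to line. Every result holds for $F_{j|k}$ with the same proof, on replacing $X^*_{ij'}$ by $X^*_{ij}$.

The target is a ratio $\theta_1/\theta_0$, where $\theta_0=\Pr[X^*_{ik}=1]$ and $\theta_1=\Pr[U^*_{ij}-T^*_{ij}\le t,\ X^*_{ij'}=1]$. Given estimates of both, let $[\hat\theta_1/\hat\theta_0]$ be their ratio truncated to $[0,1]$, or 0 if $\hat\theta_0\le0$. Treating the cases $\hat\theta_0\ge\pi/2$ and $\hat\theta_0<\pi/2$ separately gives
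$$\big|[\hat\theta_1/\hat\theta_0]-\theta_1/\theta_0\big|\le\frac2\pi\big(|\hat\theta_1-\theta_1|+|\hat\theta_0-\theta_0|\big).\tag{1}$$
For upper bounds it therefore suffices to estimate $\theta=\mathbb Eg$, where $g$ is a function of the full data with values in $[0,1]$.

The *hat matrix* of a finite family of vectors $z_a\in\mathbb R^M$ has entries $H_{ab}=z_a^{\mathrm T}(\sum_o z_oz_o^{\mathrm T})^-z_b$, with the Moore–Penrose inverse. It is an orthogonal projection of rank at most $M$, and $\sum_bH_{ab}z_b=z_a$. The entry $H_{aa}$ is the *leverage* of $a$.

### 2.2 IPCW estimators for censored data

Let $H(u)$ be the block diagonal matrix whose blocks are the hat matrices of the vectors $Z_i(u)$ of the individuals at risk in each stage. The Aalen estimate of the probability of remaining uncensored is
$$\hat K_i(u)=\prod_{i':\ T_{i'}\le u,\ \delta_{i'}=0}\{1-H_{ii'}(T_{i'})\}.$$
ZQD form the weighted counting process and at-risk set
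$$\hat N_{jj'}(t)=\sum_i\frac{I[U^*_{ij}-T^*_{ij}\le t,\ X^*_{ij'}=1,\ C_i\ge U^*_{ij}]}{\hat K_i(U^*_{ij}-)},$$
$$\hat Y_j(t)=\sum_i\frac{I[X^*_{ij}=1,\ \min(U^*_{ij},C_i)\ge T^*_{ij}+t]}{\hat K_i(T^*_{ij}+t)}.$$
From these they compute the Aalen–Johansen estimator $\hat P_{jj'}(t)$ on the waiting time scale. Their final estimator, which we call $\hat P^{\rm ZQD}$, multiplies it by the estimated branching probabilities $\hat P_{ss'}(\infty)$ along the path from $k$ to $j$. The same processes also give the simpler estimator
$$\hat P^{\rm IPCW}(t)=[\hat N_{jj'}(t)/\hat Y_k(0)].$$

**Theorem 1.** *Over the class $\mathcal P(D,M)$,*
$$c\min\Big\{1,\frac1{\sqrt n}+\frac{DM}n\Big\}\le\Delta(\hat P^{\rm IPCW})\le C\min\Big\{1,\frac1{\sqrt n}+\frac{DM}n\Big\}.$$
*The lower bound also holds for $\hat P^{\rm ZQD}$.*

The weight of an individual is a martingale apart from a drift controlled by its leverage. The leverages within a stage sum to at most $M$, which produces the term $DM/n$. Web Appendix A collects the facts about leverages that we need, and Web Appendix B proves the theorem.

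### 2.3 Signed pivot estimators for censored data

Under (C2), an individual's censoring hazard can be estimated without bias whenever its covariate vector is a linear combination of those of other individuals at risk in the same stage. Gaussian elimination with partial pivoting finds such a combination, with bounded coefficients, unless the individual outranks one of the pivots. We average over several choices of pivots with signed weights. In expectation, the pivots then behave as if they had been drawn from a larger sample.

**The weights.** Let $\mathcal L_i$ be the Laguerre polynomials. For an integer $\kappa\ge1$, define $\omega_0,\dots,\omega_{2\kappa-2}$ by
$$A(v):=\frac{6\,e^{-v}}{\kappa(\kappa+1)(2\kappa+1)}\Big\{\sum_{i=0}^{\kappa-1}(\kappa-i)\mathcal L_i(v)\Big\}^2=\sum_{r=0}^{2\kappa-2}\omega_r\frac{e^{-v}v^r}{r!}.\tag{2}$$
For example, $\kappa=2$ gives $(\omega_0,\omega_1,\omega_2)=(9/5,-6/5,2/5)$.

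**The elimination.** A *point* $q$ is a vector $z_q\in\mathbb R^M$ together with a mark in $[0,1]$. Let $\Pi'$ be a finite set of points with distinct marks, and let $\mathbf r\in\{0,\dots,2\kappa-2\}^M$. Start with $S_0=\mathbb R^M\times[0,1]$, and let the residual of each point be its vector. For $i=1,\dots,M$:

1. Order the points of $S_{i-1}$ by the absolute value of the $i$th coordinate of their residual, breaking ties by the mark.
2. Let the pivot $p_i$ be the $(r_i+1)$th highest point of $\Pi'\cap S_{i-1}$. Let $S_i$ consist of the points of $S_{i-1}$ strictly below $p_i$. If there is no such pivot, put $S_i=\dots=S_M=\emptyset$ and stop.
3. From the residual of each point of $S_i$, subtract the multiple of the pivot's residual that cancels the $i$th coordinate. Subtract nothing if that coordinate is already zero.

Write $S^{\mathbf r}$ for the final set $S_M$. Each $q\in S^{\mathbf r}$ ends with residual zero, so the elimination yields a representation $z_q=\sum_{o\in\Pi'}\alpha_{\mathbf r}(q,o)z_o$. Put $\alpha_{\mathbf r}(q,\cdot)=0$ for $q\notin S^{\mathbf r}$. With $\omega_{\mathbf r}=\prod_i\omega_{r_i}$, define
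$$\alpha(q,o)=\sum_{\mathbf r}\omega_{\mathbf r}\alpha_{\mathbf r}(q,o),\qquad \psi(q)=\sum_{\mathbf r}\omega_{\mathbf r}I[q\notin S^{\mathbf r}].$$
For $\kappa=0$, put $\alpha=0$ and $\psi=1$.

**Lemma 1.** *Let $\kappa\ge0$ and $B=18^{M\kappa}$.*

*(a) We have $\sum_o\alpha(q,o)z_o=\{1-\psi(q)\}z_q$, $\ \sum_o|\alpha(q,o)|\le B$ and $|\psi(q)|\le B$.*

*(b) At most $B$ points of $\Pi'$ have the property that deleting that point changes the function $\psi$.*

*(c) Let $\kappa\ge1$, and let $\Pi'$ be a Poisson process with finite intensity measure $\mu$ and independent uniform marks. Then $0\le\mathbb E\psi(q)\le1$ for every $q$, and*
$$\int\mathbb E\psi(q)\,\mu(dq)\le\frac{3M}{2\kappa+1}.$$

**The cumulative hazard.** Give every individual an independent uniform mark. A *site* is a pair $x=(u,s)$ of a calendar time and a stage. Write $x\in q$ if individual $q$ is at risk in stage $s$ at time $u$. If individual $o$ is censored, let $x_o$ be the site at which this happens.

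Take two disjoint subsamples $\Pi$ and $\Pi'$, and a further individual $q$. At a site $x\in q$, form the hat matrix of $q$ together with the members of $\Pi$ at risk at $x$. Denote its entries by $H_x(q,o)$ and the leverage of $q$ by $\ell_x(q)$. Compute $\alpha_x(q,o)$ and $\psi_x(q)$ from the members of $\Pi'$ at risk at $x$. All these quantities are set to zero when an individual in their argument is not at risk at $x$. We estimate $\Lambda(q)=\int_0^{T_q}\lambda_q(u)\,du$ by
$$\hat\Lambda(q)=\sum_{o\in\Pi,\ \delta_o=0}H_{x_o}(q,o)+\sum_{o\in\Pi',\ \delta_o=0}\ell_{x_o}(q)\,\alpha_{x_o}(q,o).\tag{3}$$
The first sum is Aalen's estimator, which recovers the fraction $1-\ell_x(q)$ of the hazard. The second sum estimates the missing fraction.

**The estimator.** Put
$$\kappa=1+\Big\lfloor\frac{\log n}{36M}\Big\rfloor,\qquad \kappa_b=\lfloor2^{-b}\kappa\rfloor,\qquad n_b=2^{-b}n/8 .$$
Take disjoint subsamples $\Pi_0$ and $\Pi_b,\Pi_b'$ $(b\ge1)$ with independent Poisson sizes, where the subsamples with index $b$ have mean size $n_b$. Let $\hat\Lambda_b$ be (3) computed from $\Pi_b$ and $\Pi_b'$ with parameter $\kappa_b$. Since $\theta=\mathbb E[\delta g e^{\Lambda}]$, we set
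$$\hat\theta=\frac1{n_0}\sum_{q\in\Pi_0}\delta_q\,g_q\sum_{r\ge0}\frac1{r!}\prod_{b=1}^r\hat\Lambda_b(q).\tag{4}$$
The series terminates because only finitely many subsamples are nonempty. The signed pivot estimator is $\hat P^{\rm SP}=[\hat\theta_1/\hat\theta_0]$, or 0 if the Poisson sizes total more than $n$. It does not use $D$, $L$ or $\pi$. By Jensen's inequality, averaging over the auxiliary randomness does not increase its error.

**Theorem 2.** *Over the class $\mathcal P(D,M)$,*
$$\Delta(\hat P^{\rm SP})\le C\,r_n(D,M),\qquad r_n(D,M):=\min\Big\{1,\ \frac1{\sqrt n}+\frac{DM^2}{n(M+\log n)}\Big\}.$$

By Lemma 1, the bias falls from $DM/n$ to $DM/(\kappa n)$. The price is a factor $e^{O(M\kappa)}$ in a second-order variance term, so $\kappa$ can be of order $(\log n)/M$. Web Appendices C and D prove Lemma 1 and Theorem 2.

Three ingredients have precedents. Signed weights that imitate a larger sample are used in species estimation (Orlitsky et al., 2016). Adding the query point to the design is the device of Vovk (2001) and Azoury and Warmuth (2001). Estimating an exponential through products of independent estimates is standard in Monte Carlo methods (Wagner, 1987).

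### 2.4 A lower bound for all estimators

**Theorem 3.** *For every tree and all stages $k,j,j'$ as in Section 2.1, every estimator $\hat P$ satisfies, over the class $\mathcal P(D,M)$,*
$$\Delta(\hat P)\ge c\,r_n(D,M).$$
*The bound already holds at the single waiting time $t=1$, and hence, by rescaling time, at any fixed $t>0$.*

The theorem covers both estimators of ZQD, including their fractional risk estimator. The proof, in Web Appendix E, hides a binary frailty in the covariates. The frailty is an exact linear function of them, yet it is undetectable in a group of fewer than $M$ individuals. Larger groups are made uninformative by matching moments of the expected group size. Only moments of order about $M$ and above need to match, and this yields the factor $M^2/\log n$. The square reflects the behavior of the incomplete polynomials of Lorentz (1977).

Theorems 1–3 show that $\Delta(\hat P^{\rm IPCW})$ exceeds the minimax error by a factor of at most $C\{1+(\log n)/M\}$. The factor is of exactly this order when $\sqrt n\,\{1+(\log n)/M\}\le DM\le n$.

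## 3 Examples

### 3.1 Short stays in a fixed tree

The following *window design* underlies both lower bounds. Fix an integer $m$ with $1\le m\le D/L$. Each individual belongs to one of $m+1$ cells and has covariates that are constant in time. A member of cell $a$ moves along the path to stage $j$ at fixed times and enters it at time $3a$. It waits there for a time $W\in\{1,2\}$ and moves to $j'$. It then follows a fixed route to a terminal stage, with unit waiting times.

Censoring occurs only in stage $j$ during the windows $(3a,3a+1]$, $a\le m$, with hazard at most $L$. Only cell $a$ occupies stage $j$ during window $a$, so each cell may have its own coefficient vector in (C2). Cell $m+1$ is never censored. Conditions (C1) and (C3) hold, and
$$F_{j|k}(1)=P_{jj'|k}(1)=\Pr[W=1].$$

The design fits inside the six-stage model of ZQD, with $k=1$ and $j=3$. Take $M=1$ and let $D\to\infty$ in Theorem 3. It follows that no estimator of $F_{3|1}$ is uniformly consistent under stage-dependent censoring, even if the probability of complete observation is always at least $e^{-L}$. Pointwise consistency is unaffected, but positivity alone supports no uniform rate.

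### 3.2 A long chain with bounded hazards

Consider the chain $0\to1\to\dots\to J$ with $J\ge3$, $k=0$ and $j=J-1$. Restrict the class by requiring the common envelope $h_s(u)=L\,I[1<u\le2]$ in all non-terminal stages.

Modify the window design as follows. During $(1,2]$, cell $a\le m\le J-2$ occupies stage $a$, and the uncensored cell occupies stage 0. Everyone enters stage $j$ at time 3. The observed data are equivalent to those of Section 3.1, so the proof of Theorem 3 applies. Together with Theorem 2, this shows that the minimax error in the restricted class is of order $r_n(J,M)$. For fixed $M$, uniformly consistent estimation is thus possible exactly when $J=o(n\log n)$.

## 4 Concluding Remarks

Under (C1)–(C3), the minimax error for the two quantities studied by ZQD is of order $r_n(D,M)$, uniformly in $n$, $D$, $M$ and the tree. Their weights, used in a ratio, attain this order once $M\ge\log n$. With fewer covariates the weights can be improved, whether or not the covariates are discrete.

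The results have limits. We have not determined the dependence on $L$ and $\pi$. For the product-limit form $\hat P^{\rm ZQD}$ we prove only a lower bound. The signed pivot estimator establishes what is attainable, but its constants are too conservative for practical use. Finally, the least favorable laws have coefficients that are unrelated across windows or stages and, for $M\ge2$, nearly collinear covariates with large coefficients. Faster rates may be possible if the coefficients are smooth or the design is well conditioned.

## Supplementary Material

### Web Appendix A

#### Poisson processes and leverages

We use two facts about a Poisson process $\Pi$ with finite intensity measure $\mu$ (Last and Penrose, 2017, Theorems 4.4 and 18.7). The *Mecke formula* states that, for nonnegative or integrable $f$,
$$\mathbb E\sum_{\text{distinct }a_1,\dots,a_r\in\Pi}f(a_1,\dots,a_r;\Pi\setminus\{a_1,\dots,a_r\})=\int\mathbb Ef(a_1,\dots,a_r;\Pi)\,d\mu^{\otimes r}.$$
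The *Poincaré inequality* states that, for square integrable $\Phi(\Pi)$,
$$\operatorname{Var}\Phi\le\mathbb E\int(\nabla_o\Phi)^2\mu(do),\qquad \nabla_o\Phi:=\Phi(\Pi\cup\{o\})-\Phi(\Pi).$$

For a finite family with hat matrix $H$, the matrix $R=I-H$ is the projection onto $\{v:\sum_av_az_a=0\}$. Deleting member $b$ intersects this space with $\{v_b=0\}$. Let superscripts denote deleted members, and put $0/0=0$. Then
$$R^{b}_{ao}=R_{ao}-R_{ab}R_{bo}/R_{bb}.\tag{A.1}$$
In particular, deletions can only increase the leverages of the remaining members.

Write $\ell(a;\mathcal A)$ for the leverage of $a$ in $\mathcal A\cup\{a\}$. If $\mathcal A$ retains each member of the family independently with probability $p$, then
$$\sum_a\mathbb E\,\ell(a;\mathcal A)=\frac1p\,\mathbb E\sum_{a\in\mathcal A}\ell(a;\mathcal A)\le\frac Mp.\tag{A.2}$$

**Lemma A.** *Let the points of $\Pi$ carry vectors in $\mathbb R^M$. Let $H(q,o)$ and $\ell(q)=H(q,q)$ be entries of the hat matrix of $\Pi\cup\{q\}$, and let $\phi\in L^2(\mu)$. Then*

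*(i)* $\mathbb E\int\ell\,d\mu\le M$;

*(ii)* $\mathbb E(\int\ell\,d\mu)^2\le16M^2$;

*(iii)* $\mathbb E\int(\int|\nabla_o\ell|\,d\mu)^2\mu(do)\le32M^2$;

*(iv)* $\mathbb E\sum_{o\in\Pi}\{\int\phi(q)H(q,o)\mu(dq)\}^2\le\int\phi^2d\mu$.

*Proof.* By the Mecke formula, each left side is the expectation of a sum over distinct members of $\Pi$. We bound these sums for a fixed family, with leverages $\ell_a$.

For (i), the sum is $\sum_a\ell_a\le M$.

Let $\bar\ell_a=\mathbb E\,\ell(a;\mathcal A)$ with $p=1/2$. Monotonicity gives $\ell_a^{b}\le2\bar\ell_a$ and $\ell_a^{bo}\le4\bar\ell_a$, and (A.2) gives $\sum_a\bar\ell_a\le2M$. For (ii), the sum is $\sum_{a\ne b}\ell_a^{b}\ell_b^{a}\le16M^2$.

For (iii), the sum is $\sum_{a,b,o}(\ell_a^{bo}-\ell_a^{b})(\ell_b^{ao}-\ell_b^{a})$. Both factors are nonnegative, and the second is at most $4\bar\ell_b$. Leverages sum to the rank, which deletion cannot increase, so $\sum_a(\ell_a^{bo}-\ell_a^{b})\le\ell_o^{b}\le2\bar\ell_o$. The total is at most $8(2M)^2$.

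For (iv), the sum is $\sum_{a\ne b}\phi_a\phi_b\sum_{o\ne a,b}R^{b}_{ao}R^{a}_{bo}$. With $R^b$ given by (A.1), the terms $o=a$ and $o=b$ vanish and may be included. Since $R^2=R$, the inner sum then equals
$$-R_{ab}+\frac{R_{ab}^3}{R_{aa}R_{bb}}.$$
This expression is zero for $a=b$, so the diagonal may be included too. Now use $\phi^{\mathrm T}R\phi\ge0$, $|R_{ab}|\le(R_{aa}R_{bb})^{1/2}$ and $\sum_bR_{ab}^2=R_{aa}$. The sum is at most
$$\sum_{a,b}\frac{|\phi_a\phi_b|R_{ab}^2}{(R_{aa}R_{bb})^{1/2}}\le\sum_{a,b}\frac{\phi_a^2R_{ab}^2}{R_{aa}}\le\sum_a\phi_a^2,$$
whose expectation is $\int\phi^2d\mu$. ∎

### Web Appendix B

#### Proof of Theorem 1

*Upper bound.* Condition on the full data. Put $\bar\lambda_i(u)=h_{s_i(u)}(u)I[u\le T_i^*]$, and put $w_i(u)=I[C_i>u]/\hat K_i(u)$ for $u\le T_i^*$, with $w_i=0$ after censoring. Almost surely, both $\hat N_{jj'}(t)$ and $\hat Y_k(0)$ have the form $\sum_ig_iw_i(V_i)$, where $g_i\in[0,1]$ and $V_i\le T_i^*$ are determined by the full data. We show that
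$$\mathbb E\Big|\sum_ig_i\{w_i(V_i)-1\}\Big|\le4e^{4L}\sqrt{Ln}+3e^{5L}DM.\tag{B.1}$$
The upper bound then follows from (1) and the unconditional bound $\mathbb E|n^{-1}\sum_ig_i-\theta|\le n^{-1/2}$.

Since $\sum_{i'\ne i}H_{ii'}^2=H_{ii}(1-H_{ii})\le1/4$, the off-diagonal entries of $H$ lie in $[-1/2,1/2]$. Hence $0\le w_i\le2^n$. Let $N^c_i$ count the observed censoring of individual $i$. Then $dw_i=w_i(u-)\sum_{i'}G_{ii'}\,dN^c_{i'}$, where, on the risk set,
$$G_{ii}=-1,\qquad G_{ii'}=\frac{H_{ii'}}{1-H_{ii'}}\quad(i'\ne i).$$

Write $G=-(I-H)+E$. The symmetric matrix $E$ has entries $E_{ii}=-H_{ii}$ and $E_{ii'}=H_{ii'}^2/(1-H_{ii'})$, so $\sum_{i'}|E_{ii'}|\le3H_{ii}$. By (C2), the vector $\lambda$ of hazards on the risk set satisfies $(I-H)\lambda=0$. All these matrices are block diagonal by stage, and $\bar\lambda$ is constant on each block. Therefore
$$|(G\lambda)_i|\le3H_{ii}\bar\lambda_i,\qquad\|G\|_{\rm op}\le4,\qquad\sum_{i'}G_{ii'}^2\le2 .$$

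The drift of $w_i^2$ is $w_i^2\sum_{i'}(2G_{ii'}+G_{ii'}^2)\lambda_{i'}\le8\bar\lambda_iw_i^2$. Gronwall's inequality gives $\mathbb Ew_i(u)^2\le e^{8L}$.

Put $f_i(u)=g_iw_i(u-)I[u\le V_i]$. The sum in (B.1) is a martingale term plus the drift $\int f^{\mathrm T}G\lambda\,du$. The martingale term has variance
$$\mathbb E\int\sum_{i'}(Gf)_{i'}^2\lambda_{i'}\,du\le16\,\mathbb E\int\sum_i\bar\lambda_if_i^2\,du\le16nLe^{8L}.$$
The drift has expected absolute value at most
$$3\int\sum_i\bar\lambda_i(u)\,\mathbb E[w_i(u-)H_{ii}(u)]\,du.\tag{B.2}$$

To bound (B.2), fix $i$. The process $w_i(u)\exp\{-\int_0^u(G\lambda)_i\}$ is a bounded nonnegative martingale on $[0,T_i^*]$. It is the likelihood ratio of the law $Q_i$ under which the intensity of each $N^c_{i'}$ is multiplied by $1+G_{ii'}$ (Andersen et al., 1993, Section II.7). Hence
$$\mathbb E[w_i(u-)H_{ii}(u)]\le e^{3L}\,\mathbb E_{Q_i}H_{ii}(u).$$

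Under $Q_i$, individual $i$ is never censored, and every other $i'$ has intensity at most $2\bar\lambda_{i'}$. We can therefore realize $Q_i$ by thinning independent Poisson processes with rates $2\bar\lambda_{i'}$. Each of these is empty with probability at least $e^{-2L}$. So the uncensored individuals include a set that retains each individual independently with probability $e^{-2L}$.

By monotonicity of leverage and (A.2), the sum of $\mathbb E_{Q_i}H_{ii}(u)$ over the individuals with $s_i(u)=s$ is at most $e^{2L}M$. Thus (B.2) is at most $3e^{5L}M\sum_s\int h_s\le3e^{5L}DM$, which proves (B.1).

*Lower bound.* The term $n^{-1/2}$ is the usual minimax bound for an uncensored Bernoulli mean. For the other term, use the window design with $m=\lfloor D/L\rfloor$. Let the covariates code a factor with $M$ levels, so that the first $m$ cells split into $mM$ groups. Put $\epsilon=\frac12\min(1,mM/n)$. With probability $\epsilon$, an individual joins a uniformly chosen group, has $W=1$, and has censoring hazard $L$ in its window. Otherwise it joins cell $m+1$ and has $W=2$.

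When one of $N'$ group members at risk is censored, the weights of the others are multiplied by $N'/(N'-1)$. A group therefore keeps its total weight unless all its members are censored. Let $N$ individuals have $W=1$, and let $N_0$ of them belong to completely censored groups. All estimated branching probabilities before stage $j$ equal 1. With $0/0=0$,
$$\hat P^{\rm IPCW}(1)=\frac{N-N_0}n\le\hat P^{\rm ZQD}(1)=\frac{N-N_0}{n-N_0}\le\frac Nn-\frac{N_0(n-N)}{n^2}.$$
Counting only groups of size one gives
$$\mathbb E[N_0(n-N)]\ge n(n-1)\,\epsilon(1-\epsilon)(1-e^{-L})\Big(1-\frac\epsilon{mM}\Big)^{n-2}\ge\frac{n^2\epsilon(1-e^{-L})}8 .$$
The target is $\epsilon=\mathbb EN/n$. Both estimators thus have absolute bias at least $c\min(1,DM/n)$. ∎

### Web Appendix C

#### Proof of Lemma 1

The case $\kappa=0$ is immediate, so let $\kappa\ge1$. The Laguerre polynomials are orthonormal for $e^{-v}dv$ on $(0,\infty)$, and
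$$v\mathcal L_i=(2i+1)\mathcal L_i-(i+1)\mathcal L_{i+1}-i\mathcal L_{i-1}.$$
For $f=\sum_ia_i\mathcal L_i$, it follows that $\int f^2e^{-v}dv=\sum_ia_i^2$ and $\int vf^2e^{-v}dv=\sum_i(i+1)(a_i-a_{i+1})^2$. Taking $a_i=(\kappa-i)_+$ shows that $A$ in (2) is a probability density with mean $3/(2\kappa+1)$. In particular, $\sum_r\omega_r=1$.

For this choice, $f(v)=\sum_i(-1)^i\binom{\kappa+1}{i+2}v^i/i!$. Using $\binom{i+i'}i\le2^{i+i'}$,
$$\sum_r|\omega_r|\le\Big\{\sum_i\binom{\kappa+1}{i+2}2^i\Big\}^2\le\Big(\frac{3^{\kappa+1}}4\Big)^2\le9^\kappa .$$

(a) The identity follows from $\sum_{\mathbf r}\omega_{\mathbf r}=1$. Every multiplier in the elimination lies in $[-1,1]$. By induction, the residual of $p_i$ at step $i$ is a combination of the vectors of $p_1,\dots,p_i$ whose absolute coefficients sum to at most $2^{i-1}$. Hence $\sum_o|\alpha_{\mathbf r}(q,o)|\le2^M$. Both bounds follow from $2^M9^{M\kappa}\le B$.

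(b) Deleting a point that lies in $S^{\mathbf r}$ changes no pivot for that $\mathbf r$. At most $M(2\kappa-1)$ points of $\Pi'$ lie outside $S^{\mathbf r}$, including when the elimination stops early. The union of these points over all $\mathbf r$ has size at most $M(2\kappa)^{M+1}\le8^{M\kappa}\le B$.

(c) A sequence of pivots $p_1,\dots,p_M$ determines the sets $S_1,\dots,S_M$ without reference to $\mathbf r$. Put $v_i=\mu(S_{i-1}\setminus S_i)$. Ties have $\mu$-measure zero. So a sequence with $p_i\in S_{i-1}$ for all $i$ is the pivot sequence for $\mathbf r$ exactly when each set $S_{i-1}\setminus S_i$ contains $r_i$ points of $\Pi'$ besides $p_i$. These sets are disjoint, and the Mecke formula gives
$$\Pr[q\in S^{\mathbf r}]=\int I[q\in S_M]\prod_{i=1}^MI[p_i\in S_{i-1}]\frac{e^{-v_i}v_i^{r_i}}{r_i!}\,\mu(dp_i).$$
Multiplying by $\omega_{\mathbf r}$ and summing, we obtain from (2) that
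$$1-\mathbb E\psi(q)=\int I[q\in S_M]\prod_{i=1}^MI[p_i\in S_{i-1}]\,A(v_i)\,\mu(dp_i).\tag{C.1}$$

Fix $p_1,\dots,p_{i-1}$. By the probability integral transform with uniform tie-breaking, the map $p_i\mapsto v_i$ carries the restriction of $\mu$ to $S_{i-1}$ to Lebesgue measure on $[0,\mu(S_{i-1})]$. Each factor in (C.1) is therefore a sub-probability kernel.

Consider an auxiliary elimination that draws its pivots successively from these kernels. With the remaining probability at any step, it stops and puts $S_i=\dots=S_M=\emptyset$. By (C.1), $\mathbb E\psi(q)$ is the probability that $q\notin S_M$ in this elimination, so it lies in $[0,1]$. Given the past, the mass removed at step $i$ is distributed as $\min\{V,\mu(S_{i-1})\}$, where $V$ has density $A$. Thus $\int\mathbb E\psi\,d\mu$, the expected total mass removed, is at most $M\,\mathbb EV=3M/(2\kappa+1)$. ∎

### Web Appendix D

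#### Proof of Theorem 2

Let $\mathbb P$ be the law of one observed record with its mark. Let $\eta$ be the measure on sites that equals $h_s(u)\,du$ on stage $s$. It has total mass at most $D$, and $\eta\{x:x\in q\}\le L$.

For $x=(u,s)\in q$, put $\rho_x(q)=\lambda_q(u)/h_s(u)\in[0,1]$, with $0/0=0$. Put $\rho_x(q)=0$ if $x\notin q$. Then $\Lambda(q)=\int\rho_x(q)\,\eta(dx)$. Among the individuals at risk at $x$, the function $\rho_x$ is linear in the covariates.

**Lemma D.** *Let $\Pi$ and $\Pi'$ be independent Poisson processes with intensity $m\mathbb P$. Compute (3) with a parameter $\kappa\ge0$, and put $B=18^{M\kappa}$.*

*(a) We have $0\le\mathbb E\hat\Lambda(q)\le\Lambda(q)$ and $\int(\Lambda-\mathbb E\hat\Lambda)\,d\mathbb P\le3DM/\{(2\kappa+1)m\}$.*

*(b) We have $\mathbb E\hat\Lambda(q)^2\le C\{1+B^2\chi(q)\}$, where $0\le\chi\le1$ and $\int\chi\,d\mathbb P\le CDM/m$.*

*(c) Let $\phi$ be a random function independent of $(\Pi,\Pi')$, with $\mathbb E\phi(q)^2\le\Gamma$ for $\mathbb P$-almost all $q$. Then*
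$$\mathbb E\Big\{\int\phi\,(\hat\Lambda-\mathbb E\hat\Lambda)\,d\mathbb P\Big\}^2\le C\Big\{\frac1m\,\mathbb E\!\int\phi^2d\mathbb P+\frac{\Gamma B^3M^2D}{m^2}\Big\}.$$

*Proof.* Given the full data and marks of both subsamples, the censoring of individual $o$ has compensator $\rho_x(o)\,\eta(dx)$. The coefficients in (3) are bounded and predictable. By linearity of $\rho_x$ and Lemma 1(a),
$$\sum_{o\in\Pi}H_x(q,o)\rho_x(o)=\{1-\ell_x(q)\}\rho_x(q),\qquad\sum_{o\in\Pi'}\alpha_x(q,o)\rho_x(o)=\{1-\psi_x(q)\}\rho_x(q).$$
Therefore
$$\hat\Lambda(q)=\Lambda(q)-\Psi(q)+\mathcal M_1(q)+\mathcal M_2(q),\qquad\Psi(q)=\int\ell_x(q)\psi_x(q)\rho_x(q)\,\eta(dx),$$
where $\mathcal M_1$ and $\mathcal M_2$ are the mean-zero martingale parts of the two sums in (3). At each site we apply Lemmas 1 and A with $\mu$ equal to the restriction of $m\mathbb P$ to the individuals at risk there.

(a) The variables $\ell_x(q)$ and $\psi_x(q)$ are independent, and both have means in $[0,1]$. This gives the first claim. For the second, use Lemma 1(c) at each site if $\kappa\ge1$, and Lemma A(i) if $\kappa=0$.

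(b) Put $\chi(q)=L^{-1}\int\mathbb E\ell_x(q)\,\eta(dx)$. Lemma A(i) bounds its integral. The claim follows from
$$\mathbb E\mathcal M_1(q)^2\le L,\qquad\mathbb E\mathcal M_2(q)^2\le B^2L\chi(q),\qquad\mathbb E\Psi(q)^2\le B^2L^2\chi(q).$$

(c) The martingale isometry and Lemma A(iv) give
$$\mathbb E\Big(\int\phi\mathcal M_1\,d\mathbb P\Big)^2\le\int\frac1m\,\mathbb E\!\int_{q\ni x}\phi^2d\mathbb P\ \eta(dx)\le\frac Lm\,\mathbb E\!\int\phi^2d\mathbb P .$$
For the other terms we use $\mathbb E|\phi(q)\phi(q')|\le\Gamma$. It implies $\mathbb E(\int|\phi|f\,d\mathbb P)^2\le\Gamma\,\mathbb E(\int f\,d\mathbb P)^2$ for every $f\ge0$ independent of $\phi$. By the isometry, Lemma 1(a) and Lemma A(ii),
$$\mathbb E\Big(\int\phi\mathcal M_2\,d\mathbb P\Big)^2\le B^2\int\mathbb E\Big(\int|\phi|\ell_x\,d\mathbb P\Big)^2\eta(dx)\le\frac{16\Gamma B^2M^2D}{m^2}.$$

It remains to bound the variance of $\Phi=\int\phi\Psi\,d\mathbb P$ given $\phi$. We apply the Poincaré inequality to the pair $(\Pi,\Pi')$. An added individual $o$ affects only the sites $x\in o$, which have $\eta$-measure at most $L$. By the Cauchy–Schwarz inequality,
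$$\mathbb E(\nabla_o\Phi)^2\le L\Gamma\int_{x\in o}\mathbb E\Big(\int|\nabla_o(\ell_x\psi_x)|\,d\mathbb P\Big)^2\eta(dx).$$
We integrate this against $m\mathbb P(do)$, separately for the two subsamples.

If $o$ is added to $\Pi$, then $|\nabla_o(\ell_x\psi_x)|\le B|\nabla_o\ell_x|$. By Lemma A(iii), the contribution is at most $32L\Gamma B^2M^2D/m^2$.

If $o$ is added to $\Pi'$, then $|\nabla_o(\ell_x\psi_x)|\le2B\ell_x\,I[\nabla_o\psi_x\not\equiv0]$. The indicator is independent of $\ell_x$. By the Mecke formula and Lemma 1(b), its expected integral against $m\mathbb P(do)$ is at most $B$. By Lemma A(ii), the contribution is at most $64L\Gamma B^3M^2D/m^2$. ∎

We now prove the theorem. The Poisson sizes have total mean $3n/8$. By Chebyshev's inequality, their total exceeds $n$ with probability at most $1/n$. At a cost of $1/n$ in the error of $\hat P^{\rm SP}$, we may thus assume an unlimited supply of individuals. The subsamples are then independent Poisson processes.

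Put $f(q)=\delta_qg_q$, and write (4) as $\hat\theta=\sum_r\mathcal U_r/r!$, where
$$\mathcal U_r=\frac1{n_0}\sum_{q\in\Pi_0}f(q)\prod_{b\le r}\hat\Lambda_b(q).$$
The target is $\theta=\sum_r\int f\Lambda^r\,d\mathbb P/r!$.

*Bias.* We have $(2\kappa_b+1)n_b\ge4^{-b}\kappa n/8$. Independence and Lemma D(a) give
$$\Big|\mathbb E\,\mathcal U_r-\int f\Lambda^rd\mathbb P\Big|\le L^{r-1}\sum_{b\le r}\int(\Lambda-\mathbb E\hat\Lambda_b)\,d\mathbb P\le C^{r+1}\frac{DM}{\kappa n}.$$

*Variance.* Let $B_b=18^{M\kappa_b}$ and $B_*=\prod_{b\ge1}B_b$. Since $\sum_{b\ge1}\kappa_b\le\kappa-1$, we have $B_*^3\le18^{3M(\kappa-1)}\le n^{1/4}$. Expanding the product gives
$$\prod_{b\le r}(1+B_b^2\chi_b)\le1+2^rB_*^2\sum_{b\le r}\chi_b .$$
Let $\phi$ be $f$ times the product of any subset of $\hat\Lambda_1,\dots,\hat\Lambda_r$. Lemma D(b) then gives
$$\mathbb E\phi(q)^2\le C^{r+1}B_*^2,\qquad\mathbb E\int\phi^2d\mathbb P\le C^{r+1}\Big(1+\frac{B_*^2DM}n\Big).\tag{D.1}$$

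Given the subsamples with $b\ge1$, the variable $\mathcal U_r$ has variance $n_0^{-1}\int f^2\prod_b\hat\Lambda_b^2\,d\mathbb P$ and mean $\int f\prod_b\hat\Lambda_b\,d\mathbb P$. By the Efron–Stein inequality, the variance of this mean is at most the sum over $b\le r$ of its expected variances given all pairs of subsamples but the $b$th. Lemma D(c) bounds each term, with $\phi=f\prod_{b'\ne b}\hat\Lambda_{b'}$. With (D.1), this yields
$$\operatorname{Var}\mathcal U_r\le C^{r+1}\Big(\frac1n+\frac{B_*^3M^2D}{n^2}\Big).$$

*Conclusion.* Summing over $r$ with the weights $1/r!$,
$$\mathbb E|\hat\theta-\theta|\le C\Big(\frac1{\sqrt n}+\frac{DM}{\kappa n}+\frac{B_*^{3/2}M\sqrt D}n\Big).$$
If $\kappa=1$, then $B_*=1$ and the last term is at most the second. If $\kappa\ge2$, then $M\kappa\le\log n\le Cn^{1/4}$. By the arithmetic-geometric mean inequality, the last term is then at most
$$\frac1{\sqrt n}+\frac{DM^2}{n^{5/4}}\le\frac1{\sqrt n}+\frac{CDM}{\kappa n}.$$
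Finally, $\kappa\ge(M+\log n)/(37M)$. Inequality (1) and the trivial bound $\Delta\le1$ complete the proof. ∎

### Web Appendix E

#### Proof of Theorem 3

We use the window design with $m=\min(\lfloor D/L\rfloor,n^2)$ and target $\theta=\Pr[W=1]$. Put
$$M_0=\max(1,M-1),\qquad p=\frac1{1+e^{-L}},\qquad\tau=p-\frac12,\qquad d=M_0+\Big\lceil\log_2\frac{400m}\tau\Big\rceil .$$

**Step 1: a frailty that small cells cannot reveal.** Each cell $a\le m$ has a sign $\sigma_a$. Each of its members has a frailty $\zeta\sim\mathrm{Bernoulli}(p)$ and censoring hazard $L\zeta$ in its window. We set $W=2-\zeta$ if $\sigma_a=+1$, and $W=1+\zeta$ if $\sigma_a=-1$. Since $pe^{-L}=1-p$, an uncensored individual is equally likely to have either frailty. Hence the joint law of one individual's censoring time and observed waiting time does not depend on the sign.

If $M=1$, all members of a cell share one value of $\zeta$, drawn as part of the prior. Then (C2) holds.

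If $M\ge2$, the prior draws a vector $\xi$ uniformly from $[0,1]^{M-1}$ for each cell. The members have independent frailties and covariates
$$Z=(X,\ \xi^{\mathrm T}X+\varepsilon\zeta).$$
Here $\varepsilon>0$, and $X\in\mathbb R^{M-1}$ has first coordinate 1 and other coordinates independent and uniform on $[0,1]$. Since $\zeta=(Z_M-\xi^{\mathrm T}X)/\varepsilon$, condition (C2) again holds.

Let $Q_N^\pm$ be the law of $N$ observed records from a cell of sign $\pm1$, with the shared $\zeta$ or $\xi$ integrated out. We claim that, for a suitable $\varepsilon$,
$$\mathrm{TV}(Q_N^+,Q_N^-)\le4^{-d}/2\qquad\text{for all }N\le M_0.\tag{E.1}$$

For $M=1$ the two laws are equal. For $M\ge2$ and $N\le M-1$, the vectors $X_1,\dots,X_N$ are almost surely linearly independent. Given them, $(\xi^{\mathrm T}X_i)_{i\le N}$ has a density on $\mathbb R^N$. Translation is continuous in $L^1$. By dominated convergence, as $\varepsilon\to0$ the joint law of covariates and frailties tends in total variation to a law under which the two are independent. Under that limit law, the observed records have the same distribution for both signs. This proves (E.1) for small $\varepsilon$.

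**Step 2: a signed measure with vanishing higher moments.** Put
$$y_-=\frac{M_0^2}{50d},\qquad y_+=y_-+\frac d{50}\le\frac d{25},\qquad y_*=\frac{y_-}{15}.$$
Let $y_0,\dots,y_d$ be the extreme points of the Chebyshev polynomial $\mathcal T_d$, mapped affinely to $[y_-,y_+]$. Let $\varphi_0,\dots,\varphi_d$ be their Lagrange basis polynomials. Since $y_*<y_-$, the values $\varphi_i(y_*)$ alternate in sign, as do the values $\pm1$ of $\mathcal T_d$ at the nodes. Therefore
$$\sum_i|\varphi_i(y_*)|=\mathcal T_d\Big(1+2\,\frac{y_--y_*}{y_+-y_-}\Big)\le\mathcal T_d\Big(1+\frac{2M_0^2}{d^2}\Big)\le\cosh(2M_0)\le e^{2M_0}.$$

Let $\nu=\nu_*-\nu'$, where $\nu_*$ is the unit mass at $y_*$ and $\nu'$ puts mass $\varphi_i(y_*)(y_*/y_i)^{M_0+1}$ at $y_i$. Interpolation is exact for polynomials of degree at most $d$, so
$$\int y^r\,d\nu=0\qquad\text{for }M_0<r\le d.\tag{E.2}$$
Since $y_*/y_i\le1/15$ and $e^2/15<1/2$, we also have
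$$\int y\,d|\nu'|\le\frac{y_*}2,\qquad1\le\|\nu\|\le\frac32,\tag{E.3}$$
where $\|\nu\|$ is the total mass of $|\nu|$.

**Step 3: two priors.** Independently for $a\le m$, draw a size $\mu_a$ from $|\nu|/\|\nu\|$. Under the prior $\pm$, put $\sigma_a=\pm\operatorname{sgn}\nu\{\mu_a\}$. Cell $m+1$ has size $2n$, fixed covariates, and $W$ uniform on $\{1,2\}$. Individuals join cells with probabilities proportional to the sizes. Every resulting law belongs to $\mathcal P(D,M)$.

Put $S=2n+\sum_{a\le m}\mu_a$, and consider first the experiment with a Poisson($S$) number of individuals. The cells are then independent, and cell $a$ has a Poisson($\mu_a$) number of members. For one cell, the two marginal laws of the data differ by
$$\frac1{\|\nu\|}\sum_{N\ge0}\Big(\int\frac{e^{-y}y^N}{N!}\,d\nu\Big)(Q_N^+-Q_N^-).$$
By (E.1), the terms with $N\le M_0$ contribute at most $4^{-d}/2$ to the total variation distance. For the other terms, expand $e^{-y}$ and use (E.2). They contribute at most
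$$\sum_{r>d}\frac{(2y_+)^r}{r!}\le\sum_{r>d}\Big(\frac{2e}{25}\Big)^r\le\frac{4^{-d}}3 .$$
The marginal laws of the whole data set are thus within total variation distance $m4^{-d}$.

**Step 4: separation of the targets.** We have
$$\theta-\frac12=\sum_{a\le m}\frac{\mu_a\tau_a}S,\qquad\tau_a=\Pr[W=1\mid\text{cell }a]-\frac12 .$$
Given the sizes, $\tau_a$ has prior mean $\sigma_a\tau$. Fix $a$ and put $S'=S-\mu_a$. All nodes exceed $y_*$, so (E.3) gives
$$\mathbb E_+\Big[\frac{\mu_a\tau_a}S\ \Big|\ S'\Big]=\frac\tau{\|\nu\|}\int\frac y{S'+y}\,d\nu\ge\frac{\tau y_*}{3(S'+y_*)}.$$
Also $\mathbb E(S'+y_*)\le2n+\frac32my_*$. Put $w=\min(1,my_*/n)$. Jensen's inequality and symmetry give
$$\mathbb E_+\theta-\frac12=\frac12-\mathbb E_-\theta\ge\frac{\tau w}{11}.$$

Under either prior, $|\theta-\frac12|\le\frac12\min(1,my_+/n)\le15d^2w$, because $y_+/y_*\le30d^2$. Truncating an estimator $\hat\theta$ to this range does not increase its error. After truncation,
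$$|\mathbb E_+\hat\theta-\mathbb E_-\hat\theta|\le30d^2w\cdot m4^{-d}\le34\,wm2^{-d}\le\frac{\tau w}{11},$$
by the choice of $d$. It follows that $\mathbb E_+|\hat\theta-\theta|+\mathbb E_-|\hat\theta-\theta|\ge\tau w/11$. Every estimator in the Poisson experiment therefore has worst-case error at least $\tau w/22$.

**Step 5: return to sample size $n$.** Let $\hat P$ be any estimator based on $n$ individuals. In the Poisson experiment, apply $\hat P(1)$ to $n$ randomly chosen records, and report $1/2$ if there are too few. Since $S\ge2n$, the latter event has probability at most $2/n$. Hence
$$\Delta(\hat P)+\frac1n\ge\frac{\tau w}{22}.$$
The uncensored Bernoulli submodel gives $\Delta(\hat P)\ge cn^{-1/2}$, which absorbs the term $1/n$. Thus $\Delta(\hat P)\ge c(n^{-1/2}+w)$.

Finally, $d\le C(M+\log n)$, so $y_*\ge cM^2/(M+\log n)$. If $m=n^2$, then $w\ge c$. Otherwise $m\ge D/(2L)$, and
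$$w\ge c\min\Big\{1,\frac{DM^2}{n(M+\log n)}\Big\}.$$
In both cases $\Delta(\hat P)\ge c\,r_n(D,M)$. ∎
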